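\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\mh}{\hat m_{\mathrm{ANW}}}
\newcommand{\cX}{\mathcal{X}}

\title{Adaptive Kernel Regression with Fixed Waypoints:\\
A Short Proof of the Asymptotics under Corrected Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fitted road or railway often has to respect a few prescribed waypoints. The adaptive Nadaraya--Watson (ANW) estimator of Du et al.\ (2026) gives these points extra weight. Their main theorem states its bias, variance and normal limit away from the waypoints. We give a short proof for finitely many waypoints that uses no expansion of the ratio and no moment of order above two. The variance is read off from the normal limit, and the bias follows from an exact covariance identity. The theorem is false under its printed assumptions alone, as we show by examples. We therefore add a tail condition, which is void for compactly supported kernels, and, for the normal limit only, local uniform integrability of the squared errors. All conclusions then hold over the whole original range of tuning parameters, with ordinary moments for nonnegative kernels and with design-conditional moments for kernels of any sign. We also prove convergence at the waypoints, under first-moment versions of the two conditions and a positivity condition on the design or the kernel.
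\end{abstract}

\section{Introduction}

In route alignment, most survey measurements are noisy, while a few locations, such as terminals and stations, are known exactly. Du et al.\ (2026) incorporated such fixed waypoints into the kernel estimator of Nadaraya (1964) and Watson (1964) by multiplying their weights by a parameter $\lambda$. They stated that the resulting ANW estimator converges at each waypoint, and that it has the classical bias, variance and normal limit elsewhere. We regard the second statement as their main theorem. For a compactly supported kernel it contains the corresponding theorem for the Nadaraya--Watson (NW) estimator, so a self-contained proof has to establish that theorem too.

The difficulty in the NW theory is the random denominator. Schuster (1972) proved asymptotic normality under a third-moment condition. Textbook accounts, such as Fan and Gijbels (1996) and Li and Racine (2007), condition on the design or work in probability, and analyze signal and noise separately. Collomb (1977) treated the unconditional moments. His method, as used by Ferraty et al.\ (2007), expands the reciprocal of the denominator and estimates the remainders, once for the bias and again for the variance. Doukhan and Lang (2009) extended Collomb's ideas to general moment bounds for ratios, using higher-order moment inequalities. Their work is the closest to ours: we too bound a weighted average by its largest response and connect its moments with its normal limit. Recently, Schafgans and Zinde-Walsh (2026) obtained normal limits for far more general designs, with moments of order above two.

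Here we replace the expansion by one exact relation. Let $T$ be the estimator, centered at the ratio of the expected numerator to the expected denominator and scaled by $\sqrt{nh}$. Let $Q$ be the denominator divided by its mean. For a nonnegative kernel,
\[
Z=QT
\]
is a sum of independent, identically distributed, centered variables, since the waypoints are absorbed by the centering. We use this relation three times. Because $Q\to1$, the variables $T$ and $Z$ have the same normal limit. Because $T^2\le4Z^2$ outside an exponentially rare event, they have the same limiting variance. Because $\E Z=0$, we have $\E T=\E[T(1-Q)]$, and the Cauchy--Schwarz inequality gives the bias. The last identity is due to Hartley and Ross (1954) in survey sampling. The tools are all classical, and our contribution is their arrangement into a short proof.

The printed hypotheses of both theorems of Du et al.\ are insufficient, so what we prove are corrected statements. We add conditions on the tails, on uniform integrability of the errors and, at a waypoint, on the design or kernel. For kernels that change sign, we take moments conditionally on the design. The constants, the error orders and the range of $(h,\lambda)$ are unchanged.

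The Modelling section fixes notation. The Asymptotic Properties section states the assumptions and theorems, and the Counterexamples section shows why the additions cannot be omitted. A conclusion and a discussion follow, and the proofs are in the Appendix.

\section{Modelling}

\subsection{Estimation with Fixed Waypoints}

Split $I=\{1,\dots,n\}$ into a set $C$ of $q$ waypoints and its complement $D$. The pairs $(X_i,Y_i)$, $i\in D$, are independent copies of a real pair $(X,Y)$, with
\[
m(t)=\E[Y\mid X=t],\qquad \varepsilon=Y-m(X),\qquad \sigma^2(t)=\Var(Y\mid X=t).
\]
The density of $X$, when it exists, is $f$. The waypoints are deterministic and satisfy $Y_j=m(X_j)$, $j\in C$.

\subsection{Adaptive Nadaraya--Watson Estimator (ANW)}

For a kernel $K:\mathbb R\to\mathbb R$, a bandwidth $h$ and a parameter $\lambda\ge1$, the estimator is
\begin{equation}\label{eq:anw}
\mh(x)=\frac NS,\qquad N=\sum_{i\in I}W_iY_i,\qquad S=\sum_{i\in I}W_i,
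\end{equation}
where $W_i=K((x-X_i)/h)$ for $i\in D$ and $W_i=\lambda K((x-X_i)/h)$ for $i\in C$. When $S=0$, the estimator is assigned an arbitrary fixed constant.

\section{Asymptotic Properties}

Limits are taken as $n\to\infty$, and $\E[U;A]$ means $\E[U\mathbf 1_A]$. The first six assumptions are those of Du et al.\ (2026).

\begin{assumption}[Bandwidth]
$h\to0$ and $nh\to\infty$.
\end{assumption}

\begin{assumption}[Kernel]
$K$ is symmetric, $\int K=1$, and the Lebesgue integrals $\sigma_K^2=\int u^2K(u)\,du$ and $R(K)=\int K^2$ are finite.
\end{assumption}

\begin{assumption}[Smoothness]
$m$ and $f$ are of class $C^2$ near $x$, and $f(x)>0$.
\end{assumption}

\begin{assumption}[Errors]
$\sigma^2$ is bounded and continuous near $x$.
\end{assumption}

\begin{assumption}[Tuning parameter]
$\lambda\to\infty$ and $\lambda/(nh^4)\to0$.
\end{assumption}

\begin{assumption}[Constraints]
The finite set of waypoints does not depend on $n$.
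\end{assumption}

Note that Assumption 5 forces $nh^4\to\infty$. The two further conditions are used with $p=1$ at a waypoint and with $p=2$ elsewhere.

\begin{assumption}[Tails]
If $K$ is not compactly supported, then $\E|Y|^p<\infty$ and at least one of the following holds: \textup{(i)} $|u|^3K(u)\to0$ as $|u|\to\infty$; \textup{(ii)} the functions $K$ and $F(t)=f(t)\{1+\E[|Y|^p\mid X=t]\}$ are bounded.
\end{assumption}

\begin{assumption}[Local uniform integrability]
For some $\delta>0$,
\[
\rho(M):=\sup_{|t-x|\le\delta}\E\bigl[|Y|^p;|Y|>M\bigm|X=t\bigr]\to0\qquad\text{as }M\to\infty.
\]
\end{assumption}

The Gaussian kernel satisfies (i). When $m$ is bounded near $x$, Assumption 8 is equivalent to the same condition on $\varepsilon$. It then holds whenever $\varepsilon$ is a locally bounded function of $X$ times an independent variable with finite $p$th moment. In particular, it holds for the normal errors in the simulations of Du et al.

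We first consider the estimator at a waypoint.

\begin{theorem}[Pointwise convergence at fixed waypoints]\label{thm:way}
Let $j\in C$ and let $m$ be continuous at $x=X_j$. Suppose that Assumptions 1, 2 and 5--8 hold with $p=1$, and that either
\begin{enumerate}
\item[(a)] $f(x+t)+f(x-t)$ has a finite positive limit as $t\to0$; or
\item[(b)] $K$ is nonnegative, bounded and compactly supported, with $K(0)>0$.
\end{enumerate}
Then $\mh(X_j)\xrightarrow{p}Y_j$.
\end{theorem}

As in the original statement, no derivatives or variances are required. Alternative (a) allows the waypoint to be an endpoint of the route, and (b) allows any distribution of $X$. We now turn to the main theorem.

\begin{theorem}[Interior asymptotics]\label{thm:int}
Let $x\notin\{X_j:j\in C\}$, and let Assumptions 1--7 hold with $p=2$. If $K\ge0$, then
\begin{align}
\Bias\{\mh(x)\}&=\frac12h^2\sigma_K^2\left(m''(x)+\frac{2m'(x)f'(x)}{f(x)}\right)+o(h^2),\label{eq:bias}\\
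\Var\{\mh(x)\}&=\frac{\sigma^2(x)R(K)}{nhf(x)}+o\!\left(\frac1{nh}\right),\label{eq:var}
\end{align}
and, if Assumption 8 also holds,
\begin{equation}\label{eq:clt}
\sqrt{nh}\,\bigl(\mh(x)-m(x)-\Bias\{\mh(x)\}\bigr)\xrightarrow{d}
\mathcal N\!\left(0,\frac{\sigma^2(x)R(K)}{f(x)}\right).
\end{equation}
For $K$ of any sign, the same statements hold for the bias and variance conditional on $\cX=(X_1,\dots,X_n)$, with $o_p$ in place of $o$.
\end{theorem}

Thus both customary meanings of bias and variance are covered. Du et al.\ do not list Assumption 6 for this theorem, but we take it as part of their model: without it, $n/2$ waypoints outside the kernel window would double the variance. Both theorems are proved in the Appendix.

\section{Counterexamples}

Each case below satisfies the printed hypotheses of the theorem concerned. Unless stated otherwise, $x=0$, $m=0$, $X$ is uniform on $[-1,1]$, $K=\frac12\mathbf 1_{[-1,1]}$, $h=n^{-1/5}$ and $\lambda=\log n$. There is one waypoint, located at $1/2$, and the estimator is $0$ when $S=0$.

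\paragraph{Case 1: Assumption 8 cannot be omitted.}
Given $X$, let $\varepsilon=\pm|X|^{-5/2}$ with probability $|X|^5/2$ each, and $\varepsilon=0$ otherwise. Then $\sigma^2\equiv1$ and the bias is zero. With probability at least $1-nh^6\to1$, all responses in the window $[-h,h]$ vanish. The left side of \eqref{eq:clt} therefore tends to $0$, whereas the asserted limit is $\mathcal N(0,1)$.

For Theorem~\ref{thm:way}, move the waypoint to $(0,0)$. Let $\varepsilon=1-|X|^{-5}$ with probability $|X|^5$, and $\varepsilon=1$ otherwise. All random responses in the window equal $1$ with probability tending to one. Since $\lambda=o(nh)$, we get $\mh(0)\xrightarrow{p}1$.

\paragraph{Case 2: Assumption 7 cannot be omitted.}
Let $Y=X^2$ and $f(t)\propto(1-t)^{-3/4}$ on $[-1,1)$. Let $K$ be the uniform density on
\[
[-1,1]\cup\bigcup_{k\ge1}\bigl\{u:\bigl||u|-2^k\bigr|\le8^{-k}\bigr\}.
\]
Along $n=32^k$, the kernel takes its maximal value for all $X_i\in[1-h^4,1)$, and this interval has probability of order $h$. As $S=O(n)$ and the responses are nonnegative, the bias is at least a positive multiple of $h$, contrary to \eqref{eq:bias}.

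\paragraph{Case 3: Theorem~\ref{thm:way} needs a condition such as (a) or (b).}
Let $K(u)\propto(1+u^4)^{-1}$, let $X$ be uniform on $[1,2]$, and take $m(t)=t$, $\varepsilon=0$ and the waypoint $(0,0)$. The random observations have total weight of order $nh^4$, which dominates $\lambda$. Hence $\mh(0)\ge1-o(1)$.

\paragraph{Case 4: ordinary moments need not exist when $K$ changes sign.}
Let $K(u)=(5-6|u|)/4$ on $[-1,1]$, with standard normal errors. With positive probability, exactly two observations fall in the window. Their weights $w_1,w_2$ are then independent and uniform on $[-\frac14,\frac54]$, and $\E[|\mh(0)|\mid\cX]\ge\sqrt{2/\pi}\,|w_1|/|w_1+w_2|$. This is not integrable.

\section{Conclusion}

Under the corrected assumptions, the interior theory of ANW follows from the relation $Z=QT$ and one central limit theorem. No expansion of the denominator, inverse moment or higher-order moment inequality is needed, and no result about the NW estimator is assumed. The waypoints enter only as deterministic terms of size $O(\lambda)$.

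\section{Discussion: Scope of the Normal Limit}

Assumption 8 serves in Theorem~\ref{thm:int} only to verify the Lindeberg condition \eqref{eq:lind}, which may be assumed in its place. When $\sigma^2(x)>0$, no further weakening is possible. Indeed, \eqref{eq:Z} and \eqref{eq:goal} hold without Assumption 8, so \eqref{eq:clt} is equivalent to the corresponding normal limit for $(N-\E N)/\sqrt{nh}$. By the Lindeberg--Feller theorem, that limit is equivalent to \eqref{eq:lind}. Under Assumptions 1--7, the argument thus gives \eqref{eq:clt} whenever it is true.

\section{Appendix: Proofs}

\subsection{Preliminaries}

Besides Slutsky's theorem, we use two standard facts.
\begin{itemize}
\item \emph{Lindeberg--Feller theorem} (Feller 1971, Section XV.6). Let $\xi_n$ be centered, $k_n\to\infty$ and $k_n\E\xi_n^2\to\tau^2\in(0,\infty)$. The sum of $k_n$ independent copies of $\xi_n$ tends in law to $\mathcal N(0,\tau^2)$ if and only if $k_n\E[\xi_n^2;|\xi_n|>\gamma]\to0$ for all $\gamma>0$.
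\item \emph{Convergence of means} (Billingsley 1999, Theorems 3.5 and 3.6). Let $U_n\xrightarrow{d}U$, with all variables integrable. Uniform integrability of $(U_n)$ implies $\E U_n\to\E U$, and the converse holds for nonnegative variables.
\end{itemize}
The following lemma is Bochner's; see Parzen (1962).

\begin{lemma}\label{lem}
Let $L$ be integrable and let $\varphi(t)\to a\in\mathbb R$ as $t\to0$. Suppose that $\varphi$ is bounded, or that $\varphi$ is integrable and $uL(u)\to0$ as $|u|\to\infty$. Then $\int L(u)\varphi(hu)\,du\to a\int L$.
\end{lemma}

\begin{proof}
For bounded $\varphi$, use dominated convergence. Otherwise, use it on a set $|hu|\le d$ where $\varphi(hu)$ is bounded. The remaining integral is at most $d^{-1}\sup_{|u|>d/h}|uL(u)|\int|\varphi|\to0$ in absolute value.
\end{proof}

Subtracting a constant from the responses, we assume from now on that $m(x)=0$. If $K$ has compact support, we set the responses to zero outside a small neighborhood of $x$, which does not alter the estimator for large $n$. So in every case $\E|Y|^p<\infty$, and (i) or (ii) of Assumption 7 holds. Lemma~\ref{lem} then applies wherever it is used below: always $|L|\le(1+u^2)(|K|+K^2)$, and away from $0$ the function $|\varphi(t)|$ is at most a multiple of $F(x+t)+F(x-t)$.

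Write $W=K((x-X)/h)$, $s=\E S$ and $Q=S/s$. Since $K$ is bounded at infinity, the waypoints contribute to $N$ and $S$ deterministic terms of size $O(\lambda)=o(nh^4)$.

\subsection{Proof of Theorem~\ref{thm:way}}

We have $s\to\infty$ and $n\E(|W|+W^2)=O(s)$, and for each $d>0$ the terms with $|X_i-x|>d$ contribute $o(s)$ to $\E|N|$. Under (a), this follows from Lemma~\ref{lem} and the symmetry of $K$, with $s\asymp nh$. Under (b), it holds because $s\ge\lambda K(0)+(n-q)\E W$, $W^2\le W\sup K$, and the distant weights eventually vanish. In particular, $\Var\,Q=O(1/s)$, so $Q\xrightarrow{p}1$.

We now truncate, in the manner of Stone (1977). Let $\xi=Y\mathbf 1_{\{|Y|\le M\}}-\E[Y;|Y|\le M\mid X]$. Given $X$, this variable is centered with variance at most $M^2$, and $\E[|Y-\xi|\mid X]\le|m(X)|+2\rho(M)$ when $|X-x|\le\delta$. Take $d\le\delta$ so small that every waypoint within $d$ of $x$ is located at $x$, and so has response $0$. Then
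\[
\E|N|\le M\sqrt{n\E W^2}+n\E|W|\Bigl\{\sup_{|t-x|\le d}|m(t)|+2\rho(M)\Bigr\}+o(s).
\]
Divide by $s$ and let $n\to\infty$, then $M\to\infty$ and $d\to0$. This gives $\E|N|/s\to0$, whence $\mh(x)\xrightarrow{p}0=Y_j$. \qed

\subsection{Proof of Theorem~\ref{thm:int}}

Put $r=\sqrt{nh}$, $v=\sigma^2(x)R(K)/f(x)$ and
\[
\theta=\frac{\E N}{s},\qquad T=r\{\mh(x)-\theta\},\qquad Z=\frac rs(N-\theta S).
\]
Then $\E Z=0$, and $Z=QT$ when $S\ne0$. If $K\ge0$, this identity also holds when $S=0$, as all weights then vanish.

\paragraph{Step 1: the centering.}
Lemma~\ref{lem} gives
\[
h^{-1}\bigl(\E W,\ \E W^2,\ \E[W^2Y^2]\bigr)\to f(x)\bigl(1,\ R(K),\ \sigma^2(x)R(K)\bigr).
\]
The function $g=mf$ has $g(x)=0$ and $g''(x)=m''(x)f(x)+2m'(x)f'(x)$. By symmetry of $K$ and the same lemma,
\[
h^{-3}\E[WY]=\int u^2K(u)\,\frac{g(x+hu)+g(x-hu)}{2(hu)^2}\,du\to\tfrac12\sigma_K^2g''(x).
\]
The waypoint terms are $o(nh^4)$. Hence $s\sim r^2f(x)$, $\Var\,Q=O(r^{-2})$, $Q\xrightarrow{p}1$, and $\theta$ has the expansion on the right of \eqref{eq:bias}.

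\paragraph{Step 2: the normal limit of $T$, under Assumption 8.}
We have
\begin{equation}\label{eq:Z}
Z=\frac rs(N-\E N)-\theta r(Q-1).
\end{equation}
By Step 1, the first term has variance tending to $v$ and the second tends to $0$ in $L^2$. Thus $\E Z^2\to v$. We claim that
\begin{equation}\label{eq:lind}
h^{-1}\E\bigl[W^2Y^2;|WY|>\gamma r\bigr]\to0\qquad\text{for every }\gamma>0.
\end{equation}
Once $\gamma r>M^2$, the event requires $|W|>M$ or $|Y|>M$. By Lemma~\ref{lem}, the region $|X-x|>\delta$ contributes $o(1)$, and the upper limit is at most
\[
f(x)\Bigl\{\sigma^2(x)\int_{|K|>M}K^2+\rho(M)R(K)\Bigr\},
\]
which tends to $0$ as $M\to\infty$. Since $\E[WY]\to0$, \eqref{eq:lind} is equivalent to the Lindeberg condition for $(N-\E N)/r$. Therefore $Z\xrightarrow{d}\mathcal N(0,v)$; for $v=0$ this already follows from $\E Z^2\to0$. By Slutsky's theorem, $T\xrightarrow{d}\mathcal N(0,v)$.

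\medskip
It remains to prove, without Assumption 8, that
\begin{equation}\label{eq:goal}
\Var\,T\to v,\qquad \E T=O(h),
\end{equation}
or the same in probability for the conditional moments. Indeed, the first relation is \eqref{eq:var}. The second shows that the bias is $\theta+O(h/r)=\theta+o(h^2)$, as $rh\to\infty$, and that the left side of \eqref{eq:clt} is $T-\E T=T+o(1)$.

The estimator is linear in the responses, so the moments in \eqref{eq:goal} depend on the errors only through $\sigma^2(\cdot)$. To prove \eqref{eq:goal}, we may therefore take $\varepsilon_i=\sigma(X_i)\zeta_i$, with $\zeta_i$ independent standard normal variables, independent of $\cX$. Assumption 8 then holds, and Step 2 applies.

\paragraph{Step 3: ordinary moments, for $K\ge0$.}
For $i\in D$, the event $\{Q<\frac12\}$ is contained in $\{S-W_i<s/2\}$. The latter is independent of $Y_i$, and its probability $\pi_n$ does not depend on $i$. We bound it as in Maurer (2003). Markov's inequality and $e^{-w}\le1-w+w^2/2$ for $w\ge0$ give, with $a=1/\{2R(K)\}$,
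\[
\pi_n\le e^{as/2}\bigl(\E e^{-aW}\bigr)^{n-q-1}
\le\exp\Bigl\{\frac{as}2-(n-q-1)\Bigl(a\E W-\frac{a^2}2\E W^2\Bigr)\Bigr\}
=\exp\Bigl\{-\frac{f(x)+o(1)}{8R(K)}\,r^2\Bigr\}.
\]
The estimator is a fixed constant or a convex combination of the responses, so $T^2\le cr^2(1+\sum_{i\in D}Y_i^2)$ for some constant $c$. As $n\le r^4$ eventually,
\[
\E[T^2;Q<\tfrac12]\le cr^2(1+n\E Y^2)\,\pi_n\to0.
\]
On $\{Q\ge\frac12\}$ we have $T^2\le4Z^2$, and $Z^2$ is uniformly integrable because $Z\xrightarrow{d}\mathcal N(0,v)$ and $\E Z^2\to v$. Hence $T^2$ is uniformly integrable, and $\E T^2\to v$. Finally, $\E[QT]=\E Z=0$ gives
\[
|\E T|=\bigl|\E[T(1-Q)]\bigr|\le\sqrt{\E T^2\,\Var\,Q}=O(1/r)=O(h).
\]
This proves \eqref{eq:goal}, and with it the theorem for ordinary moments.

\paragraph{Step 4: conditional moments, for $K$ of any sign.}
Lemma~\ref{lem}, with $L=u^2K^2$ and $\varphi(t)=m(x+t)^2f(x+t)/t^2$, gives $\E[W^2m(X)^2]=O(h^3)$. So the centered variable $\E[Z\mid\cX]$ has variance at most
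\[
\frac{nr^2}{s^2}\,\E\bigl[W^2\{m(X)-\theta\}^2\bigr]=O(h^2).
\]
Dividing by $Q$ yields $\E[T\mid\cX]=O_p(h)$, and hence $T-\E[T\mid\cX]\xrightarrow{d}\mathcal N(0,v)$. Given $\cX$, this difference is centered normal with variance $V=\Var(T\mid\cX)$. Taking characteristic functions shows that $\E e^{-bV}\to e^{-bv}$ for all $b>0$. The cases $b=1,2$ give $\E(e^{-V}-e^{-v})^2\to0$, so $V\xrightarrow{p}v$. This is the conditional form of \eqref{eq:goal}. \qed

\section{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

Collomb, G. (1977). ``Quelques propri\'et\'es de la m\'ethode du noyau pour l'estimation non param\'etrique de la r\'egression en un point fix\'e.'' \emph{C. R. Acad. Sci. Paris S\'er. A}, 285, 289--292.

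Doukhan, P., and Lang, G. (2009). ``Evaluation for moments of a ratio with application to regression estimation.'' \emph{Bernoulli}, 15(4), 1259--1286.

Du, S., Chen, Y., Yang, W., Li, Q., and Shi, X. (2026). ``Adaptive kernel regression for constrained route alignment: Theory and iterative data sharpening.'' arXiv:2601.01344.

Fan, J., and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman \& Hall, London.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

Ferraty, F., Mas, A., and Vieu, P. (2007). ``Nonparametric regression on functional data: Inference and practical aspects.'' \emph{Aust. N. Z. J. Stat.}, 49(3), 267--286. Preprint arXiv:math/0603084.

Hartley, H. O., and Ross, A. (1954). ``Unbiased ratio estimators.'' \emph{Nature}, 174, 270--271.

Li, Q., and Racine, J. S. (2007). \emph{Nonparametric Econometrics: Theory and Practice}. Princeton University Press, Princeton.

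Maurer, A. (2003). ``A bound on the deviation probability for sums of non-negative random variables.'' \emph{J. Inequal. Pure Appl. Math.}, 4(1), Article 15.

Nadaraya, E. A. (1964). ``On estimating regression.'' \emph{Theory Probab. Appl.}, 9(1), 141--142.

Parzen, E. (1962). ``On estimation of a probability density function and mode.'' \emph{Ann. Math. Statist.}, 33(3), 1065--1076.

Schafgans, M., and Zinde-Walsh, V. (2026). ``Multivariate kernel regression in vector and product metric spaces.'' arXiv:2601.03750.

Schuster, E. F. (1972). ``Joint asymptotic distribution of the estimated regression function at a finite number of distinct points.'' \emph{Ann. Math. Statist.}, 43(1), 84--88.

Stone, C. J. (1977). ``Consistent nonparametric regression.'' \emph{Ann. Statist.}, 5(4), 595--620.

Watson, G. S. (1964). ``Smooth regression analysis.'' \emph{Sankhy\=a Ser. A}, 26(4), 359--372.

\endgroup

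\medskip
\noindent{\small\emph{Note.} The appendix of Du et al.\ (2026) was not part of the text available to us. Our comparisons of method therefore refer to the published proofs for the NW estimator cited in the Introduction.}

\end{document}
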